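# Ergodicity and Permanent Response Bias in Marginally Constant Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yellott (1965) showed that under a non-contingent success schedule with success probability $\delta<1$, a marginally constant two-operator model predicts an asymptotic response probability of $1/2$, provided the model is ergodic. We determine when this proviso can be dropped. All such models are ergodic under the simple contingent schedule $(\pi_1,\pi_2)$ if and only if $1\le\pi_1+\pi_2<2$. For each schedule with $\pi_1+\pi_2<1$, some model has infinitely many mutually singular stationary distributions. For each $\delta<1/2$, some model has a stationary response probability different from $1/2$, although both model and schedule are symmetric. When $\delta=0$, the model can be chosen to make this probability arbitrarily close to zero or one.

## CHAPTER 1

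## INTRODUCTION

This paper asks whether a learner who treats two responses exactly alike, and is rewarded for them exactly alike, must end by making them equally often. The question comes from Yellott's (1965) study of non-contingent success. This chapter describes the schedules and models involved and states the results.

On each trial of a binary prediction experiment the subject makes a response, $a_1$ or $a_2$, and then sees an outcome, $o_1$ or $o_2$. We write $A_{1,n}$ for the occurrence of $a_1$ on trial $n$.

**Definition.** Under the *simple contingent schedule* $(\pi_1,\pi_2)$, response $a_i$ is followed by $o_i$ with probability $\pi_i$, whatever the earlier history. The schedule has *non-contingent outcomes* (NCO) if $\pi_1+\pi_2=1$. It is a *non-contingent success* (NCS) schedule with parameter $\delta$ if $\pi_1=\pi_2=\delta$.

### Marginally Constant Models

The subject's state on trial $n$ is his probability $p_n$ of responding $a_1$. Outcome $o_i$ changes this state to $p_{n+1}=f_i(p_n)$.

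**Definition** (Yellott, 1965, eq. (3.33)). A *marginally constant two-operator model* is a pair of operators

$$f_1(p)=p+(1-p)w(p),\qquad f_2(p)=p-p\,w(p),\tag{1.1}$$

where $w$ is continuous on $[0,1]$, $0<w\le1$, $w(p)=w(1-p)$, and $f_1$ is non-decreasing.

From now on "model" means a model of this kind. Since $f_2(p)=1-f_1(1-p)$, the operator $f_2$ is also non-decreasing, and the model is symmetric in the two responses. Constant $w$ gives the linear model. The name refers to the fact that $P(A_{1,n})$ does not depend on $n$ when $\delta=1$.

Under a simple contingent schedule $p_n$ is a Markov chain, which applies $f_1$ with probability

$$Q(p)=\pi_1p+(1-\pi_2)(1-p)\tag{1.2}$$

and $f_2$ otherwise. We call the model *ergodic* under the schedule if the distribution of $p_n$ converges to a limit that is the same for every initial distribution.

No model is ergodic when $\delta=1$, because $0$ and $1$ are absorbing. For $\delta<1$, Yellott restricted attention to ergodic models and deduced from symmetry that

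$$\lim_{n\to\infty}P(A_{1,n})=\tfrac12 .\tag{1.3}$$

One might expect the restriction to exclude nothing. Because $w$ is bounded away from zero, a run of $o_1$ outcomes brings every state close to $1$, and a run of $o_2$ outcomes brings every state close to $0$. When $0<\delta<1$, runs of every length keep occurring. Nevertheless the expectation is wrong for every $\delta<1/2$.

**Theorem 1.**

*(a) If $1\le\pi_1+\pi_2<2$, every model is ergodic under the schedule $(\pi_1,\pi_2)$.*

*(b) For each schedule with $\pi_1+\pi_2<1$, there is a model that has infinitely many mutually singular stationary distributions under that schedule.*

Thus, apart from the case $\delta=1$, the NCO schedules form the exact boundary of the region in which ergodicity is automatic. Part (a) follows from a standard argument; the new part is (b).

A failure of ergodicity need not affect the mean learning curve. The next result shows that (1.3) itself can fail.

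**Theorem 2.** *For each $\delta$ with $0\le\delta<1/2$, there are a model and a number $m<1/2$ such that, under the NCS schedule $\delta$, the model has stationary distributions with means $m$ and $1-m$. If $k\ge3$ is an integer and $\gamma=1-(k+1)\delta>0$, the model can be chosen so that $m$ is arbitrarily close to*

$$\frac{\gamma+2}{2\gamma+k+2}.\tag{1.4}$$

A group of subjects started in the first of these distributions has $P(A_{1,n})=m$ for all $n$. At $\delta=0$, (1.4) equals $3/(k+4)$, which can be made as small as we please. At $\delta=.2$, a schedule Yellott suggested for a further experiment, $k=3$ gives $11/27$.

### Previous Research

Norman and Yellott (1966) studied marginally constant models in connection with probability matching, which they showed to hold approximately in this class. Predictions and data for NCS schedules are given in Yellott (1965, 1969).

Ergodic theorems for chains of this type usually rest on contraction or on order. Norman (1968) treats distance diminishing operators, and Barnsley, Demko, Elton, and Geronimo (1988) treat operators that contract on average. Dubins and Freedman (1966) treat independent random monotone maps, and we use their splitting argument for Theorem 1(a). Czudek (2020) proves uniqueness without average contraction for a class of piecewise linear pairs with place-dependent probabilities. The operators (1.1) need not contract, however, and when $\pi_1+\pi_2<1$ the function $Q$ is decreasing, so the monotone coupling is lost.

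In the other direction, Stenflo (2001), using the construction of Bramson and Kalikow (1993), obtained several stationary distributions for two linear contractions. The probabilities in that example are continuous but irregular, whereas (1.2) is affine. Closer to our mechanism is an example of Brofferio, Oppelmayer, and Szarek (2024, Section 4.2), in which an expanding three-to-one map undoes the work of two contractions. We use a similar count of expansions against contractions. Here, though, no map is allowed to fold the interval, and both operators must come from the single function $w$.

Our way of meeting the last requirement is related to the zero-drift coordinates of Deroin, Kleptsyn, Navas, and Parwani (2013). In their setting the probabilities are given and the coordinate solves a linear equation. In ours the coordinate must itself be the probability. The commensurable steps we use resemble the resonant systems of Barański and Śpiewak (2019).

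The remaining chapters are arranged as follows. Chapter 2 proves Theorem 1(a). Chapter 3 describes a method for constructing non-ergodic models, and Chapter 4 applies it to prove Theorems 1(b) and 2. The two general results on which the method depends are proved in Appendices A and B.

## CHAPTER 2

## SCHEDULES UNDER WHICH EVERY MODEL IS ERGODIC

In this chapter $1\le\pi_1+\pi_2<2$, so $Q$ is non-decreasing. Let $w_0=\min w>0$.

Suppose first that $\pi_1=1$. Then $\pi_2<1$ and

$$E(1-p_{n+1}\mid p_n)=(1-p_n)\,[1-(1-\pi_2)w(p_n)].$$

Hence $p_n\to1$ in probability from every initial distribution. The case $\pi_2=1$ is symmetric.

In the remaining case $0<1-\pi_2\le Q\le\pi_1<1$. Take independent uniform variables $U_n$, and on trial $n$ send $p$ to $f_1(p)$ if $U_n<Q(p)$ and to $f_2(p)$ otherwise. Since $f_2\le f_1$, these are independent non-decreasing random maps.

Choose $N$ with $(1-w_0)^N<1/2$, and put $\rho=\min(1-\pi_1,1-\pi_2)^N$. A block of $N$ maps sends all of $[0,1]$ into $(1/2,1]$ with probability at least $\rho$. It sends all of $[0,1]$ into $[0,1/2)$ with probability at least $\rho$ as well.

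An initial segment of $[0,1]$ either contains $[0,1/2)$ or misses $(1/2,1]$. Its inverse image under a block is again an initial segment, and with probability at least $\rho$ this inverse image is empty or all of $[0,1]$. Working backward through the blocks, we see that the event $\{p_{n+1}\le y\}$ does not depend on $p_1$, except with probability at most

$$(1-\rho)^{\lfloor n/N\rfloor}.\tag{2.1}$$

So (2.1) bounds the difference between the distribution functions of $p_{n+1}$ arising from any two initial distributions. A stationary distribution exists, because $f_1,f_2,Q$ are continuous on a compact interval. This proves Theorem 1(a). In particular, (1.3) holds for every model when $1/2\le\delta<1$.

## CHAPTER 3

## A METHOD FOR CONSTRUCTING NON-ERGODIC MODELS

It is awkward to design $w$ directly, since any change in one operator forces a change in the other. We instead describe learning on an auxiliary scale of "response strength" $x$, where the operators can be chosen freely. We then find a response rule $p=h(x)$ that makes the resulting model marginally constant.

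### Response Rules

**Definition.** A *symmetric pair* on $J=(-B,B)$ consists of a continuous, strictly increasing function $\varphi_1$ on $[-B,B]$, with $\varphi_1(x)>x$ for $x<B$ and $\varphi_1(B)=B$, together with $\varphi_2(x)=-\varphi_1(-x)$.

Both functions map $J$ into itself. The iterates of $\varphi_1$ tend to $B$, and those of $\varphi_2$ tend to $-B$.

**Theorem 3.** *Let $(\varphi_1,\varphi_2)$ be a symmetric pair, let $x_0\in J$ satisfy $\varphi_1(x_0)\le-x_0$, and let $0<\varepsilon<1/2$. Then there are a model $(f_1,f_2)$ and a non-decreasing function $h:J\to(0,1)$ such that*

$$f_i(h(x))=h(\varphi_i(x)),\qquad h(-x)=1-h(x),\tag{3.1}$$

$$h(x_0)=\varepsilon,\qquad h(\varphi_2^{\,j}(x_0))\ge\varepsilon^{j+1}\quad(j\ge0).\tag{3.2}$$

The proof is in Appendix A. By (1.1) and (3.1), the function $h$ satisfies

$$h(x)=h(x)\,h(\varphi_1x)+(1-h(x))\,h(\varphi_2x),\tag{3.3}$$

or equivalently

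$$h(x)\,[1-h(\varphi_1x)]=[1-h(x)]\,h(\varphi_2x).\tag{3.4}$$

Given a schedule, let $X_n$ be the chain on $J$ that moves from $x$ to $\varphi_1(x)$ with probability $q(x)=Q(h(x))$, and to $\varphi_2(x)$ otherwise. By (3.1), $p_n=h(X_n)$ is the learning process of the model. Consequently $h$ carries stationary distributions of $X_n$ to stationary distributions of $p_n$.

### Arithmetic Pairs

Fix an integer $s\ge2$. We call a symmetric pair *arithmetic* if each of its functions has finitely many affine pieces, each of one of the forms

$$x+b\ \ (\text{a shift}),\qquad sx+b\ \ (\text{a stretch}),\qquad (x+b)/s\ \ (\text{a squeeze}),$$

with $b$ an integer, and if every stretch piece has length at least $1/2$. Pieces are closed intervals. A step from an end point of a stretch piece counts as a stretch.

A *cycle* is a periodic orbit $C$ of the map $\alpha\mapsto s\alpha \pmod 1$. There are infinitely many cycles. Put

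$$Y_C=\{x\in J: x \bmod 1\in C\},\qquad Z_C=\{x\in J: s^jx \bmod 1\in C\text{ for some }j\ge0\}.$$

Each $Y_C$ is finite. The sets $Z_C$ are countable, pairwise disjoint, and invariant under both $\varphi_i$.

Invariant countable sets do not by themselves prevent ergodicity; the linear model has many. What matters is whether the chain is positive recurrent on them. In base $s$, a squeeze inserts a digit ahead of the periodic part of $x$, and a stretch removes one. We therefore arrange that stretches are common and squeezes are rare.

Suppose that for every large integer $M$ we have an arithmetic pair, a function $h$ from Theorem 3, and a point $z\in J$. Suppose the following conditions hold, with $K$, $\beta>0$, $N(R)$, and $\rho(R)>0$ independent of $M$.

**H1.** Every step has length at most $K$, and every squeeze piece is at distance at least $M-K$ from $z$.

**H2.** If $|x-z|\ge K$, the expected step from $x$ is directed toward $z$ and has size at least $\beta$.

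**H3.** For each $R$, if $M$ is large enough and $|x-z|\le R$, there is a path from $x$ of at most $N(R)$ steps, and of probability at least $\rho(R)$, that contains a stretch and no squeeze.

**Lemma.** *Under H1–H3, the following hold for all large $M$.*

*(i) Every stationary distribution of $X_n$ satisfies $E|X-z|\le L$, where $L$ depends only on $K$ and $\beta$.*

*(ii) Every $Z_C$ carries a stationary distribution $\mu_C$ with $\mu_C(Y_C)\ge1-\eta_M$, where $\eta_M\to0$ and $\eta_M$ does not depend on $C$.*

*(iii) The function $h$ is strictly increasing.*

The proof is in Appendix B. By (ii) and (iii), the images of the $\mu_C$ under $h$ are infinitely many mutually singular stationary distributions of the model. To prove Theorem 1(b), therefore, it is enough to satisfy H1–H3.

Two observations will help to verify H3. First, suppose that $\varphi_1(x)=x+l$ and $\varphi_2(x)=x-k$ for $x\le v$, apart from distant squeezes, where $k$ and $l$ are coprime. Then

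$$\text{from } x\le v,\ \text{shifts lead to any } y\le v+l \text{ with } y\equiv x \pmod 1.\tag{3.5}$$

To see this, write $y-x=il-jk$ with $i\ge1$ and $j\ge0$, and take $j$ steps down followed by $i$ steps up. The number of steps is bounded in terms of $|y-x|$, $k$, and $l$.

Second, (1.2) gives

$$q\ge(1-\pi_2)(1-h),\qquad 1-q\ge(1-\pi_1)h.\tag{3.6}$$

If $\pi_1+\pi_2<1$, paths of bounded length therefore have probability bounded below, as long as $h$ stays away from $0$ and $1$ along them.

## CHAPTER 4

## SCHEDULES UNDER WHICH ERGODICITY CAN FAIL

We begin with NCS schedules, and turn to the remaining simple contingent schedules at the end of the chapter.

### $\delta<1/2$: A Family of Non-Ergodic Models

Choose coprime integers $k>l\ge1$ such that

$$\gamma=(1-\delta)l-\delta k>0.\tag{4.1}$$

This is possible exactly when $\delta<1/2$. Let $t\le0$ be an integer, and put $s=2(k-l)+1$, $B=M$, and $z=0$. Define

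$$\varphi_1(x)=\begin{cases}x+l, & x\le t-\frac12,\\ t+k+s(x-t), & t-\frac12\le x\le t,\\ \min\{x+k,\ M-(M-x)/s\}, & x\ge t.\end{cases}\tag{4.2}$$

For large $M$ this gives an arithmetic pair. Except near the lower end of $J$, the map $\varphi_2$ is $x-k$ for $x\le-t$. It is a stretch on $[-t,-t+\frac12]$, and it is $x-l$ beyond that interval.

Fix $x_0\in[-k,0)$ with $\varphi_1(x_0)\le-x_0$; for example, $x_0=-k/2$ will do. Apply Theorem 3 with any positive $\varepsilon\le\gamma/(2k+2l)$.

Condition H1 holds with $K=2k$. For $x\le x_0$ we have $q(x)\ge1-\delta-\varepsilon$. Upward steps from such points have length at least $l$, and downward steps have length at most $k$. The expected step is therefore at least $\gamma-\varepsilon(k+l)\ge\gamma/2$. By symmetry, H2 holds with $\beta=\gamma/2$.

For H3 we may assume, again by symmetry, that $x$ is congruent modulo $1$ to a point of $[t-\frac12,t]$. Apply $\varphi_2$ until either a stretch occurs or the position is below $t-\frac12$. In the latter case use (3.5) to reach $[t-\frac12,t]$, and then apply $\varphi_1$. By (3.2) and symmetry, $h$ is bounded away from $0$ and $1$ on bounded sets, uniformly in $M$. So (3.6) supplies $\rho(R)$. This proves Theorem 1(b) when $\pi_1=\pi_2$.

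Notice that $K$, $\beta$, $L$, and $N(R)$ do not depend on $\varepsilon$. If $\delta>0$ we may take $\rho(R)=\delta^{N(R)}$, which does not depend on $\varepsilon$ either.

In the next two sections we choose a cycle $C$, put $\mu=\mu_C$, and estimate the stationary response probability $m=\int h\,d\mu$. The reflection of $\mu$ is also stationary, and gives response probability $1-m$. We write $O(\varepsilon)$ for a quantity bounded by a constant times $\varepsilon$, uniformly in $M$. We write $o(1)$ for a quantity that tends to zero as $M\to\infty$ with $\varepsilon$ fixed.

Both estimates use the stationarity relation

$$\int E\,[F(X_{n+1})-F(X_n)\mid X_n=x]\,d\mu(x)=0\tag{4.3}$$

for functions $F$ whose change in one step is bounded independently of $M$. Call a point *regular* if it belongs to $Y_C$ and lies in no squeeze piece. By the Lemma, the other points have probability $o(1)$, so they contribute $o(1)$ to (4.3).

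### $0<\delta<1/2$: Existence of a Bias

Take $l=k-1$, with $k$ large enough for (4.1), so that $s=3$. Take $t=-k$, $x_0=-k/2$, and $C=\{\frac18,\frac38\}$.

We first show that $h$ is nearly a step function. Let $-k/2\le x\le0$ and put $y=-x-k$. Then $-k\le y\le x_0$, $\varphi_1(x)=-y$, and $\varphi_1(y)=-x$. Equation (3.4) has the same left side, $h(x)h(y)$, at $x$ and at $y$. Since $y-k\ge x-2k$, it follows that

$$[1-h(x)]\,h(x-k)=[1-h(y)]\,h(y-k)\ge(1-\varepsilon)\,h(x-2k).$$

Put $\sigma(x)=\varphi_1(x-k)=\max(3x,\,x-1)$. Equation (3.4) at $x-k$ gives

$$h(x-2k)\ge h(x-k)\,[1-h(\sigma x)].$$

Combining the two displays yields $h(x)\le\varepsilon+h(\sigma x)$. Starting from $-\frac18$, at most $k+1$ applications of $\sigma$ lead to a point at or below $x_0$. Hence

$$h(-\tfrac18)\le(k+2)\varepsilon.\tag{4.4}$$

Every point of $Y_C$ has $|x|\ge\frac18$. At such a point, therefore, the step toward the origin has probability $1-\delta+O(\varepsilon)$. Moreover,

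$$2m-1=\int\operatorname{sgn}x\,d\mu+O(\varepsilon)+o(1).\tag{4.5}$$

Now let $F(x)=x-\frac12\operatorname{sgn}x$. From a regular point, a step away from the origin moves $F$ by $k$ in that direction. A step toward the origin is one of three kinds.

- If $|x|<k$, it has length $k$ and crosses the origin, so it moves $F$ by $k-1=l$.
- If $|x|>k+\frac12$, it has length $l$ and does not cross the origin, so it moves $F$ by $l$.
- If $x=k+\alpha$ with $\alpha\in C$, it leads to $3\alpha$ and moves $F$ by $l+(1-2\alpha)$.

The list is complete because $Y_C$ has no point in $[-k-\frac12,-k]$. This is the source of the asymmetry. Equations (4.3) and (4.5) now give

$$\gamma\,(1-2m)=(1-\delta)\sum_{\alpha\in C}(1-2\alpha)\,\mu\{k+\alpha\}+O(\varepsilon)+o(1).\tag{4.6}$$

It remains to bound the sum from below. For large $M$, the Lemma gives $\mu(Y_C\cap[-4L,4L])\ge\frac12$. From any point of this set, the path in H3 stays in $Y_C$ up to its first stretch, and that stretch can only start at $k+\frac18$ or $k+\frac38$. With $N=N(4L)$, stationarity therefore gives

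$$N\,\mu\{k+\tfrac18,\ k+\tfrac38\}\ge\tfrac12\,\delta^N .$$

Thus the first term on the right of (4.6) is at least $\delta^N/(16N)$, which depends on neither $\varepsilon$ nor $M$. Choosing first $\varepsilon$ small and then $M$ large, we obtain $m<1/2$.

### $\delta<1/4$: The Size of the Bias

Now take $l=1$ and $k\ge3$, with $\gamma=1-(k+1)\delta>0$, so that $s=2k-1$. Take $t=0$ and $x_0=-\frac12$. The number $\alpha=k/(2k-2)$ lies in $(\frac12,1)$ and satisfies $s\alpha=\alpha+k$. We may therefore take $C=\{\alpha\}$.

Put $c=\alpha-1$. This is the only point of $Y_C$ in $[-\frac12,\frac12]$, and

$$\varphi_1(c)=c+2,\qquad\varphi_2(c)=c-k.\tag{4.7}$$

At points of $Y_C$ below $c$ we have $h\le\varepsilon$, and at those above $c$ we have $h\ge1-\varepsilon$. From a regular point other than $c$, the chain moves one unit toward $c$ with probability $1-\delta+O(\varepsilon)$. Otherwise it moves $k$ units away from $c$.

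To find $h(c)$, put $y=-c-2$. Equation (3.4) at $c$ reads

$$\frac{h(c)}{1-h(c)}=\frac{h(c-k)}{h(y)}.$$

Here $y-k\le c-k\le y$. Also $\varphi_1(y)=-\alpha<x_0$, so (3.4) at $y$ gives $h(y-k)\ge(1-\varepsilon)h(y)$. The ratio thus lies between $1-\varepsilon$ and $1$. Both $h(c)$ and $q(c)$ are therefore $\frac12+O(\varepsilon)$.

Let $\mu_-$, $\mu_0$, $\mu_+$ be the probabilities of $x<c$, $x=c$, $x>c$. Apply (4.3) to $F(x)=\max(x-c,0)$ and to $F(x)=\max(c-x,0)$. Up to errors $O(\varepsilon)+o(1)$, we get

$$\gamma\mu_+=\mu_0,\qquad\gamma\mu_-=\tfrac k2\,\mu_0 .$$

The three probabilities sum to one, so

$$m=\mu_++\tfrac12\mu_0+O(\varepsilon)+o(1)=\frac{\gamma+2}{2\gamma+k+2}+O(\varepsilon)+o(1).$$

This is (1.4). Its value is less than $1/2$, so it also covers the case $\delta=0$, which the previous section omitted. The proof of Theorem 2 is complete.

### $\pi_1\ne\pi_2$: The Remaining Schedules

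Let $\pi_1+\pi_2<1$. By relabeling the responses we may assume $\pi_1<\pi_2$. The function $Q$ is strictly decreasing, and its fixed point

$$p^*=\frac{1-\pi_2}{2-\pi_1-\pi_2}$$

lies in $(0,\frac12)$. Hence $Q(\frac12)<p^*$. Choose coprime positive integers $k,l$, for example with $k+l$ a large prime, such that

$$Q(\tfrac12)<\frac{k}{k+l+1}<\frac{k}{k+l}<p^*.\tag{4.8}$$

In particular $k<l$. Put $r=2(l+1-k)$, $s=2$, $B=2M$, and $z=-M$. Define

$$\varphi_1(x)=\begin{cases}x+l,& x\le-M,\\ 2x+M+l,& -M\le x\le-M+1,\\ x+l+1,& -M+1\le x\le-r,\\ x/2+k,& -r\le x\le0,\\ \min\{x+k,\ x/2+M\},& x\ge0.\end{cases}\tag{4.9}$$

For large $M$ this gives an arithmetic pair, with $\varphi_2(x)=x-k$ on $[-2M+2k,0]$. Apply Theorem 3 with $x_0=z$ and $\varepsilon=p^*$.

Condition H1 holds for any sufficiently large $K$. For H3, move below $z$ by $\varphi_2$, use (3.5) to reach $[z,z+1]$, and apply $\varphi_1$. Within a bounded distance of $z$, the function $h$ is at most $\frac12$ and is bounded below by (3.2). So (3.6) supplies $\rho(R)$.

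We turn to H2. If $x\le z$, then $h(x)\le p^*$ and so $q(x)\ge p^*$. The expected step is at least $p^*l-(1-p^*)k$, which is positive by (4.8).

For points to the right of $z$ we must show that $h$ rises quickly to about $\frac12$. Consider the auxiliary chain that applies $\varphi_1$ with probability $h(x)$. By (3.3), the non-increasing function $D=\frac12-h$ is a martingale along this chain. On $[z,-r]$ the chain moves up by at least $l$ with probability at least $p^*$, and otherwise moves down by $k$.

By (4.8) there is a $\theta\in(0,1)$ with $p^*\theta^l+(1-p^*)\theta^{-k}\le1$. Then $\theta^{x-z}$ is a supermartingale until the chain leaves $[z,-r]$. The probability of leaving at the lower end is therefore at most $\theta^{x-z}$, and optional stopping gives

$$D(x)\le D(-r)+\theta^{x-z}\qquad(x\ge z).\tag{4.10}$$

(For $x>-r$ this is just monotonicity.)

Next start the auxiliary chain at $-r$ and run it for $r$ steps, stopping if it reaches $[0,B)$, where $D\le0$. It does so with probability at least $(p^*)^r$. In any case it ends at or above $-r(k+1)$. By (4.10),

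$$D(-r)\le[1-(p^*)^r]\,[D(-r)+\theta^{M-r(k+1)}],$$

so $D(-r)\to0$ as $M\to\infty$.

Choose $\xi>0$ with $Q(\frac12-\xi)<k/(k+l+1)$. If $K$ and then $M$ are large, (4.10) shows that $h(x)\ge\frac12-\xi$ for $x\ge z+K$. From such points, upward steps have length at most $l+1$ and downward steps have length at least $k$. The expected step is therefore at most $(k+l+1)Q(\frac12-\xi)-k<0$. This verifies H2 and completes the proof of Theorem 1.

### Conclusions and Discussion

Among NCS schedules, the prediction (1.3) is shared by all marginally constant models, from all initial distributions, exactly when $1/2\le\delta<1$. It therefore needs no ergodicity assumption at the value $\delta=.8$ used in Yellott's experiment. Below $1/2$ some further assumption is necessary.

The bias in Theorem 2 also appears in individual subjects. The distribution $\mu$ is carried by a countable set, so it is a mixture of the stationary distributions of positive recurrent classes. At least one class has mean response probability at most $m$. A subject who starts in that class has, with probability one, a limiting proportion of $a_1$ responses at most $m$.

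Equation (4.7) shows how this can happen. At a point of near indifference, one $o_2$ outcome takes $k$ contrary outcomes to undo, while one $o_1$ outcome takes only two. The subject keeps returning to that same point, and never reaches its mirror image, where the counts are reversed.

The models constructed here depend on the schedule and on exact arithmetic relations. We do not claim that their behavior survives a perturbation of $w$, or that a bias arises from a typical initial value. We have not determined whether $w$ can be taken smooth, or the largest bias possible at a given $\delta$ in $(0,1/2)$.

## APPENDIX A

Here we prove Theorem 3. We first solve (3.3) on compact subintervals, then pass to the limit, and finally recover $w$.

**A truncated problem.** Put $x_j=\varphi_2^{\,j}(x_0)$. Fix $n\ge1$, and let $J_n=[x_n,-x_n]$ and $\kappa=\varepsilon^{n+2}$. Let $\mathcal H$ be the set of non-decreasing functions $h:J\to[\kappa,1-\kappa]$ with $h(-x)=1-h(x)$. This set is convex, and compact in the topology of pointwise convergence.

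For $h\in\mathcal H$, consider the chain that applies $\varphi_1$ with probability $h(x)$ and $\varphi_2$ otherwise. Let $V_h(x)$ be the expected sign of its first position outside $J_n$, starting from $x$. A fixed number of consecutive upward steps forces an exit, so the exit time has a geometric tail, uniformly in $h$. Hence $V_h(x)$ is a uniform limit of polynomials in finitely many values of $h$, and is continuous in $h$.

The function $V=V_h$ is odd. It is also non-decreasing, because copies of the chain driven by the same uniform variables keep their order. On $J_n$ it satisfies

$$V(x)=h(x)V(\varphi_1x)+(1-h(x))V(\varphi_2x).\tag{a.1}$$

We claim that $V(x_0)<0$. For $x<y$ in $J_n$, (a.1) gives

$$\begin{aligned}V(y)-V(x)={}&h(x)\,[V(\varphi_1y)-V(\varphi_1x)]+(1-h(x))\,[V(\varphi_2y)-V(\varphi_2x)]\\&+[h(y)-h(x)]\,[V(\varphi_1y)-V(\varphi_2y)].\end{aligned}$$

All three terms are non-negative, so $V(x)=V(y)$ implies $V(\varphi_1x)=V(\varphi_1y)$. If $V(x_0)=0$, then $V$ vanishes on $[x_0,-x_0]$, and in particular at $\varphi_1(x_0)$. Zeros of $V$ lie in $J_n$, so induction gives $V(\varphi_1^{\,j}x_0)=0$ for all $j$. This is impossible, since $\varphi_1^{\,j}x_0\to B$. The claim follows.

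Now define

$$G_h=\tfrac12+(\tfrac12-\varepsilon)\,\frac{V_h}{|V_h(x_0)|},$$

and let $Th$ be $G_h$ truncated to $[\kappa,1-\kappa]$. Then $T$ maps $\mathcal H$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point $h$.

We show that the truncation has no effect at this fixed point. Write $G=G_h$, which satisfies (a.1) and has $G(x_0)=\varepsilon$. Suppose $j\le n$ and $G(x_j)\ge\varepsilon^{j+1}$. Then $h(x_j)=G(x_j)$, so (a.1) becomes

$$[1-G(x_j)]\,G(x_{j+1})=G(x_j)\,[1-G(\varphi_1x_j)].$$

Since $\varphi_1x_j\le\varphi_1x_0\le-x_0$, the last bracket is at least $\varepsilon$. Hence $G(x_{j+1})\ge\varepsilon^{j+2}$. By induction $G(x_{n+1})\ge\kappa$. But $x_{n+1}$ lies to the left of $J_n$, where $G$ takes its minimum. By symmetry $\kappa\le G\le1-\kappa$, so $h=G$.

Thus $h$ satisfies (3.3) on $J_n$, and satisfies (3.2) for $j\le n+1$.

**The limit.** By Helly's selection theorem, a subsequence of these solutions converges at every point of $J$ as $n\to\infty$. The limit, again called $h$, is non-decreasing and satisfies $h(-x)=1-h(x)$, (3.2), and (3.3). Since $x_j\to-B$, (3.2) and symmetry give $0<h<1$.

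**The function $w$ on the range of $h$.** Put $W(x)=h(\varphi_1x)-h(\varphi_2x)$. Then $W$ is even, $0\le W<1$, and by (3.3)

$$h(\varphi_1x)=h(x)+(1-h(x))W(x),\qquad h(\varphi_2x)=h(x)-h(x)W(x).\tag{a.2}$$

Suppose $x<y$ and $h(x)=h(y)$. The first equation gives $W(x)\le W(y)$, and the second gives $W(x)\ge W(y)$. Hence $W=w\circ h$ for a function $w$ on $S=h(J)$, with $w(p)=w(1-p)$. The operators (1.1) satisfy (3.1), and are therefore non-decreasing on $S$. In terms of $g=1-w>0$, this says that

$$\frac{p}{p'}\le\frac{g(p')}{g(p)}\le\frac{1-p}{1-p'}\qquad(p<p'\text{ in }S).\tag{a.3}$$

So $g$ extends to a continuous positive function on $\bar S\cap(0,1)$, and the operators remain non-decreasing there.

**Positivity.** Suppose $w(p)=0$ at some $p\in\bar S\cap(0,1)$. Both operators then fix $p$, so each of the sets $\{h\le p\}$ and $\{h\ge p\}$ is invariant under both $\varphi_i$. Iterating $\varphi_1$ in the first set and $\varphi_2$ in the second shows that each is empty or equal to $J$. Since $h$ is not constant, one of them must be empty. We conclude that

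$$w(p)>0\ \text{ whenever }\{h\le p\}\text{ and }\{h\ge p\}\text{ are both non-empty.}\tag{a.4}$$

In particular $w>0$ on $S$.

Let $\tau=\inf S$. As $x\downarrow-B$, $W(x)$ tends to $W_0=h(\varphi_1(-B)+)-\tau$, where the plus sign denotes a right-hand limit. Clearly $W_0<1$. If $W_0=0$, then $h=\tau$ on $(-B,\varphi_1(-B)]$. This would give $\tau\in S$ and $w(\tau)=0$, which we have just excluded. So $W_0>0$.

Letting $x\downarrow-B$ in the second equation of (a.2) gives $\tau W_0=0$, so $\tau=0$. Hence $\bar S$ contains $0$ and $1$, and (a.4) applies at all its other points. Setting $w(0)=w(1)=W_0$, we obtain a continuous function on $\bar S$ with $0<w<1$.

**The gaps.** On each interval complementary to $\bar S$, interpolate $1/g$ linearly. The resulting $w$ is continuous and symmetric on $[0,1]$, with values in $(0,1)$. On a gap, $f_2=pg$ and $1-f_1=(1-p)g$ are ratios of linear functions with no pole. They are therefore monotone there, in the direction determined by their values at the ends of the gap. So both operators are non-decreasing on $[0,1]$, and Theorem 3 is proved.

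## APPENDIX B

Here we prove the Lemma of Chapter 3.

**Part (i).** By H1 and H2,

$$E\,[(X_{n+1}-z)^2-(X_n-z)^2\mid X_n=x]\le-2\beta|x-z|+2\beta K+3K^2.\tag{b.1}$$

Integrating against a stationary distribution gives (i), with $L=K+3K^2/(2\beta)$.

**Part (ii).** For $x\in Z_C$, let the *depth* $d(x)$ be the least $j\ge0$ with $s^jx\bmod1\in C$. Thus $Y_C=\{d=0\}$. A shift preserves depth. A stretch lowers a positive depth by one and leaves depth zero unchanged. A squeeze raises depth by at most one.

Start the chain in $Y_C$. Up to any time, the number of stretches taken from positive depth is then at most the number of squeezes.

Let $\nu_T$ be the average of the distributions of $X_1,\dots,X_T$. Summing (b.1), and using the boundedness of $J$, gives

$$\limsup_{T\to\infty}\nu_T\{|x-z|\ge R\}\le L/R\qquad(R>0).\tag{b.2}$$

By H1, the expected number of squeezes per trial is therefore asymptotically at most $L/(M-K)$.

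Whenever the chain has positive depth and is within $R$ of $z$, H3 gives probability at least $\rho(R)$ of a stretch from positive depth in the next $N(R)$ steps. Each such stretch is counted in this way by at most $N(R)$ trials. Together with (b.2), this gives

$$\limsup_{T\to\infty}\nu_T\{d>0\}\le\frac LR+\frac{N(R)}{\rho(R)}\cdot\frac{L}{M-K}.\tag{b.3}$$

Let $\eta_M$ be the right side of (b.3), with $R$ increasing so slowly with $M$ that H3 applies and $\eta_M\to0$.

Choose a subsequence along which $\nu_T$ converges at every point of the countable set $Z_C$, and call the limit $\nu$. Each point has at most two predecessors, so we may pass to the limit in the balance equations. Thus $\nu$ is an invariant measure of total mass at most one. Since $Y_C$ is finite, (b.3) gives $\nu(Y_C)\ge1-\eta_M$, which is positive for large $M$. Normalizing $\nu$ gives $\mu_C$.

**Part (iii).** Call a closed subinterval of $J$ *flat* if $h$ is constant on it. By (3.1), images of flat intervals under the $\varphi_i$ are flat. A flat interval cannot contain both $x$ and $\varphi_1(x)$, since $f_1(p)>p$ for $p<1$. Its length is therefore at most $K$.

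Repeated steps toward $z$ bring any chosen point of a flat interval to within $K$ of $z$. The midpoint of the image interval is then within $2K$ of $z$. Let $\lambda$ be the supremum of the lengths of flat intervals with midpoint within $2K$ of $z$. If $h$ is not strictly increasing, then $0<\lambda\le K$.

Take such an interval, of length $\lambda'$ close to $\lambda$, and mark its midpoint. Apply to it the maps of the path that H3 provides for the marked point. Then apply steps toward $z$ until the marked point is within $K$ of $z$.

All the image intervals lie within $(N(2K)+3)K$ of $z$. For large $M$ they meet no squeeze piece, so no distances within them decrease. When the marked point takes its stretch, a subinterval of length at least $\min(\lambda'/2,\,1/4)$ lies in the stretch piece, and is at least doubled. The final interval is flat, has midpoint within $2K$ of $z$, and has length at least

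$$\lambda'+\min(\lambda'/2,\,1/4).$$

This exceeds $\lambda$ when $\lambda'$ is close enough to $\lambda$, a contradiction. Hence $h$ is strictly increasing, and the Lemma is proved.
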